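# AFFINE SCALING ALGORITHMS FOR LCP WITH COMPLEX STEP LENGTHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Primal-dual affine scaling is the damped Newton method for the linear complementarity problem (LCP), with no centering. On monotone problems, its known bounds for reducing the error by a factor $e^{T}$ are $O(nT^2)$ steps from a well-centered feasible point and $O(n^2T^2)$ steps from a well-centered infeasible point that dominates a solution. We show that both bounds drop to $(\sqrt n\,T)^{1+o(1)}$ if the step lengths, and hence the iterates, may be complex. The search direction is unchanged. If a strictly complementary solution exists, the same algorithm terminates or converges with every Q-order below two. For $P_*(\kappa)$-matrices with $\kappa$ known, a fixed list of complex step lengths needs $(\min\{\sqrt n(1+\kappa)^{3/4},\,n\sqrt{1+\kappa}\}\,T)^{1+o(1)}$ steps from a well-centered feasible point. We also give monotone problems on which any nonnegative real step lengths that keep the iterates positive need $\Omega(n/\log^2 n)$ steps to reduce the gap by a constant factor.

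**Key words.** affine scaling, infeasible-interior-point methods, linear complementarity problems, sufficient matrices, complex step lengths, superlinear convergence

## 1. Introduction.

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem asks for a pair $z=(x,y)$ with

$$y=Mx+q,\qquad x\ge0,\quad y\ge 0,\qquad x^Ty=0. \tag{1.1}$$

Let $\mathcal S$ be its solution set, and let $\mathcal S_c$ consist of the solutions with $x+y>0$. The matrix $M$ belongs to $P_*(\kappa)$, for $\kappa\ge0$, if

$$x^TMx+4\kappa\sum_i\max\{x_i(Mx)_i,0\}\ge0\qquad\text{for all }x\in\mathbb R^n. \tag{1.2}$$

The case $\kappa=0$ is the monotone LCP, which includes linear and convex quadratic programming.

Write $r(z)=y-Mx-q$, and take products and quotients of vectors componentwise. The *affine scaling direction* $\Delta z=(\Delta x,\Delta y)$ at $z$ solves

$$M\Delta x-\Delta y=r(z),\qquad y\,\Delta x+x\,\Delta y=-xy. \tag{1.3}$$

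It is the Newton direction for the equations $r(z)=0$, $xy=0$. A *step* replaces $z$ by $z+\alpha\Delta z$. We ask how fast this iteration can be made by the choice of the scalars $\alpha$ alone.

Suppose that the gap $x^Ty$ and the residual are to be reduced by a factor $e^T$, where $T\geq1$. Monteiro, Adler, and Resende [9] obtained a bound of $O(nT^2)$ steps from a centered feasible point. Later first-order affine scaling methods, such as those of Mizuno and Nagasawa [8], Monteiro and Wright [10], and Potra [12], take longer steps or converge superlinearly, but do not lower this bound. Monteiro and Wright [11] treated infeasible starting points, and obtained $O(n^2T^2)$ steps together with superlinear convergence. The bound $O(\sqrt n\,T)$ has been reached only by changing the direction, through centering [6] or through higher derivatives of the trajectory [9, 12].

The obstacle is visible in the identity

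$$(x+\alpha\Delta x)(y+\alpha\Delta y)=(1-\alpha)\Big(xy+\frac{\alpha^2}{1-\alpha}\,\Delta x\,\Delta y\Big). \tag{1.4}$$

For real $\alpha<1$ the coefficient of the error term is nonnegative, so the errors of successive short steps accumulate. For complex $\alpha$ they can cancel.

To state our results, let $z^0=(x^0,y^0)>0$ be the starting point and put

$$\omega=\frac{(x^0)^Ty^0}{\min_i x_i^0y_i^0},\qquad \Phi(u)=u\exp\big(C_0\sqrt{\log 2u}\,\big)\quad(u\ge1),$$

where $C_0$ is a sufficiently large absolute constant. Thus $\Phi(u)=u^{1+o(1)}$. We call $z^0$ *well centered* if $\omega=O(n)$. We prove the following.

1. If $M$ is positive semidefinite and $z^0\ge z^*$ for some $z^*\in\mathcal S$, as in the complexity theorem of [11], then $\Phi(\sqrt\omega\,T)$ complex steps suffice (Theorem 3.4).
2. If $M$ is positive semidefinite and $\mathcal S_c\ne\emptyset$, the same algorithm, from any positive point, terminates or converges with every Q-order below two (Theorem 4.2).
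3. If $M\in P_*(\kappa)$, $\kappa$ is known, and $z^0$ is feasible, then
$$\Phi\big(\sqrt\omega\,\min\{(1+\kappa)^{3/4},\sqrt{n(1+\kappa)}\}\,T\big)$$
complex steps suffice. Their lengths depend only on $n$, $\omega$, $\kappa$, and $T$ (Theorem 3.5).
4. Neither complexity bound can be attained by nonnegative real step lengths that keep the iterates positive (Theorem 5.1).

The third result also improves on methods that use centering. The classical bound for $P_*(\kappa)$-matrices is $O(\sqrt n(1+\kappa)T)$ [6]. Ma, Végh, and Vladu [7] recently obtained

$$O\big(\min\{\sqrt n(1+\kappa),\ n^{9/8}\sqrt{1+\kappa}\}\,T\big).$$

Take a well-centered feasible start, let $T$ be polynomial in $n$, and let $\kappa=n^c$ for any fixed $c>0$. Then our bound is smaller than theirs by a power of $n$. For example, with $\kappa=n$ and constant $T$, the count $n^{3/2}$ becomes $n^{5/4+o(1)}$. The gain comes from a bound on the Newton system in a complex region around the trajectory (Lemma 2.1).

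We count solutions of (1.3) in exact arithmetic. We have not removed the subpolynomial factor in $\Phi$, and our constants are not meant for computation.

The device that cancels the errors is borrowed from numerical integration. Composition with complex conjugate time steps was used by Suzuki [14], and was developed by Castella, Chartier, Descombes, and Vilmart [2] and by Hansen and Ostermann [5]. George, Jung, and Mangan [4] study complex steps for Euler's method. Acceleration through step lengths alone has a counterpart for gradient descent in the work of Altschuler and Parrilo [1].

For $\tau\in\mathbb C$, define maps $W_m(\tau)$ by

$$W_1(\tau)z=z+(1-e^{-\tau})\Delta z,\qquad W_{m+1}(\tau)=W_m(\bar c_m\tau)\circ W_m(c_m\tau), \tag{1.5}$$

where $c_m=\frac12\big(1+i\tan\frac{\pi}{2m+2}\big)$. The map $W_m(\tau)$ consists of $2^{m-1}$ steps, each along the affine scaling direction at the current point. Define also

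$$w=\frac{x^0y^0}{\min_i x^0_iy^0_i},\qquad \|g\|^2=\sum_i w_i|g_i|^2,\qquad \gamma(z)=\Big\|\frac{\Delta x\,\Delta y}{xy}\Big\|,\qquad \chi(z)=\sqrt{1+\gamma(z)}.$$

Our method for monotone problems is the following.

**Algorithm CAS**

**initially:** Choose $z^0>0$ and set $t_0=0$;

**for** $k=0,1,2,\dots$

> Set $\gamma_k=\gamma(z^k)$, $\ \epsilon_k=1/(200(k+1)^2)$, and $m_k=\big\lceil\sqrt{\log_2(1/\epsilon_k)}\,\big\rceil$;
>
> **if** $\gamma_k=0$, stop and return $\operatorname{Re}(z^k+\Delta z^k)$;
>
> **else if** $\gamma_k\le\epsilon_k$, set $\tau_k=\log(1+\epsilon_k/(2\gamma_k))$ and $z^{k+1}=W_1(\tau_k)z^k$;
>
> **else** set $\tau_k=2^{-m_k}/(2000\,\chi(z^k))$ and $z^{k+1}=W_{m_k}(\tau_k)z^k$;
>
> Set $t_{k+1}=t_k+\tau_k$;

**end for**

We call one pass through the loop a *cycle*. The approximate solution reported is $\operatorname{Re}z^k$, but the iteration continues from the complex point $z^k$.

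Section 2 contains the estimates for complex steps. Sections 3 and 4 treat global and local convergence, and Section 5 treats real step lengths.

Throughout, $\mathbf 1$ is the vector of ones, $r^0=r(z^0)$, and $|a|\vee|b|$ is the componentwise maximum of the moduli. The symbol $\|\cdot\|$ denotes the weighted norm above or its operator norm, while norms with subscripts are unweighted. Since $w\ge\mathbf 1$, we have

$$\|g\|_\infty\le\|g\|_2\le\|g\|,\qquad \|gh\|\le\|g\|_\infty\|h\|,\qquad\|\mathbf 1\|=\sqrt\omega .$$

## 2. Complex Steps.

In this section we show that $W_m(\tau)$ follows a real trajectory with an error of order $m+1$, uniformly in $m$. We work under either of the following assumptions.

ASSUMPTION 1. *$M$ is positive semidefinite and $\mathcal S\neq\emptyset$.* (Here we take $\kappa=0$.)

ASSUMPTION 2. *$M\in P_*(\kappa)$ and $r^0=0$.*

Put $K=\sqrt{1+4\kappa}$. For each $\nu\in(0,1]$ there is a positive point with residual $\nu r^0$. Under Assumption 1 take $\nu z^0+(1-\nu)z^*$ with $z^*\in\mathcal S$, and under Assumption 2 take $z^0$.

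A strictly feasible $P_*(\kappa)$ problem has exactly one strictly feasible point with any prescribed positive vector of products $xy$ [6, Chapter 4]. Hence, for each $t\ge0$, there is a unique $z(t)>0$ with

$$r(z(t))=e^{-t}r^0,\qquad x(t)y(t)=e^{-t}x^0y^0. \tag{2.1}$$

Given $t\geq 0$ and $z\in\mathbb C^{2n}$, write

$$\hat x=x/x(t),\qquad \hat y=y/y(t),\qquad \xi=|\hat x-\mathbf 1|\vee|\hat y-\mathbf 1|,$$

and define

$$\mathcal R(t)=\Big\{z\ \Big|\ \sum_{i:\ \xi_i>1/(16K)}\xi_i\le\tfrac18\Big\},$$

$$\mathcal N(t,\delta)=\big\{z\ \big|\ r(z)=e^{-t}r^0,\ \ \|\hat x\hat y-\mathbf 1\|\le\delta,\ \ \|\xi\|\le2K\delta\big\}.$$

Points of $\mathcal R(t)$ satisfy $\|\xi\|_\infty\le1/8$. If $z\in\mathcal N(t,\delta)$ with $\delta\le1/(100K^2)$, then $\|\xi\|_\infty\le 1/(50K)$. In that case $z\in\mathcal R(t)$ and

$$\operatorname{Re}z>0,\qquad r(\operatorname{Re}z)=e^{-t}r^0,\qquad 0.96\le\frac{(\operatorname{Re}x)^T\operatorname{Re}y}{e^{-t}(x^0)^Ty^0}\le1.05. \tag{2.2}$$

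Call $(a,b)\in\mathbb C^{2n}$ a *null pair at $z$* if $M(xa)=yb$. Part (a) of the first lemma is a standard estimate. Part (b) extends it to all of $\mathcal R(t)$.

LEMMA 2.1. *Let $(a,b)$ be a null pair at $z$.*

*(a) If $z=z(t)$, then $\big\||a|\vee|b|\big\|\le K\|a+b\|$.*

*(b) If $z\in\mathcal R(t)$, then $\big\||a|\vee|b|\big\|\le 8K\|a+b\|$. In particular, (1.3) is nonsingular on $\mathcal R(t)$.*

*Proof.* For a real null pair at $z(t)$, put $s=a+b$ and $d=a-b$. Since $x(t)y(t)$ is proportional to $w$, inequality (1.2) gives

$$\sum_iw_i(s_i^2-d_i^2)+4\kappa\sum_iw_i\max\{s_i^2-d_i^2,0\}\ge0. \tag{2.3}$$

Thus $\|d\|\le K\|s\|$. The null pairs form an $n$-dimensional space, so they are described by $d=Cs$ for a real matrix $C$ with $\|C\|\le K$. The same description and bound hold for complex pairs. Since $|a|\vee|b|\le(|s|+|d|)/2$, part (a) follows.

For (b), let $\Theta=\operatorname{diag}(\theta)$ and define

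$$f(\theta)=\det(I-\Theta C),\qquad F(\theta)=C\operatorname{adj}(I-\Theta C),\qquad G(\theta)=F(\theta)/f(\theta).$$

Suppose first that $\theta\in[-\frac12,\frac12]^n$. For real $s$, put $d=Cs$ and $g=s-\theta d$. Then $s_i^2-d_i^2\le2g_i^2-d_i^2/2$, and (2.3) yields $\|d\|\le2K\|g\|$. So $I-\Theta C$ is nonsingular on this cube. Since $f(0)=1$, we have $f>0$ and $\|F\|\le2Kf$ there.

Both $f$ and $F$ are affine in each $\theta_i$ separately. Therefore, for all complex $\theta$,

$$F(\theta)=2^{-n}\sum_{\sigma\in\{-1,1\}^n}F(\sigma/2)\prod_i(1+2\sigma_i\theta_i),$$

and the same formula holds for $f$. The numbers $2^{-n}f(\sigma/2)$ are positive and sum to $f(0)=1$. If $\|\theta\|_1\le1/7$, each product differs from $1$ by at most $e^{2/7}-1<1/3$. It follows that $|f(\theta)|\ge2/3$ and $\|F(\theta)\|\le8K/3$. Hence

$$\|G(\theta)\|\le4K\qquad\text{for all }\theta\in\mathbb C^n\text{ with }\|\theta\|_1\le1/7. \tag{2.4}$$

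Now let $(a,b)$ be a null pair at $z\in\mathcal R(t)$. Then $(\hat xa,\hat yb)$ is a null pair at $z(t)$. Its sum $s$ and difference $d$ satisfy $s-\theta d=g$, where

$$\theta=\frac{\hat x-\hat y}{\hat x+\hat y},\qquad g=\frac{2\hat x\hat y}{\hat x+\hat y}\,(a+b).$$

Here $|\theta|\le\frac87\xi$ and $\|g\|\le\frac32\|a+b\|$. By the definition of $\mathcal R(t)$, we can write $\theta=\theta'+\theta''$ with $\|\theta'\|_1\le1/7$ and $\|\theta''\|_\infty\le1/(14K)$.

Since $d=G(\theta')(g+\theta''d)$, inequality (2.4) gives $\|d\|\le4K\|g\|+\frac27\|d\|$. Consequently $\|d\|\le6K\|g\|$ and $\|s\|\le\|g\|+\|d\|/7\le2K\|g\|$. Finally,

$$\big\||a|\vee|b|\big\|\le\tfrac87\cdot\tfrac12(\|s\|+\|d\|)\le8K\|a+b\|.\qquad∎$$

By the implicit function theorem, $z(t)$ is smooth. Differentiating (2.1) shows that $\dot z(t)$ is the affine scaling direction at $z(t)$.

The next lemma shows that, along a continuous curve, it is enough to control the products.

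LEMMA 2.2. *Let $0\le\delta<\delta'<1/(4K^2)$, and let $z_\tau$, $0\le\tau\le\bar\tau$, be a continuous curve with $z_0\in\mathcal N(t,\delta)$. Suppose that, for all $\tau$,*

$$r(z_\tau)=e^{-t-\tau}r^0,\qquad \big\|e^{t+\tau}x_\tau y_\tau/(x^0y^0)-\mathbf 1\big\|\le\delta'.$$

*Then $z_\tau\in\mathcal N(t+\tau,\delta')$ for all $\tau$.*

*Proof.* Form $\hat x,\hat y,\xi$ for $z_\tau$ relative to $z(t+\tau)$. The two points have the same residual, so $(\hat x-\mathbf 1,\hat y-\mathbf 1)$ is a null pair at $z(t+\tau)$. Its sum is $(\hat x\hat y-\mathbf 1)-(\hat x-\mathbf 1)(\hat y-\mathbf 1)$. Lemma 2.1(a) gives

$$\|\xi\|\le K(\delta'+\|\xi\|^2).$$

This inequality fails if $\|\xi\|=2K\delta'$. Since $\|\xi\|$ is continuous in $\tau$ and starts below that value, it stays below it. ∎

Put $v(z)=xy$ and $\beta(\tau)=e^\tau+e^{-\tau}-2$. From (1.3) and (1.4),

$$r(W_1(\tau)z)=e^{-\tau}r(z),\qquad e^\tau v(W_1(\tau)z)-v(z)=\beta(\tau)\,\Delta x\,\Delta y. \tag{2.5}$$

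We call $\tau$ the *time* of this step. The following lemma is the usual order argument for compositions, applied to the products.

LEMMA 2.3. *The times of the steps in $W_m(\tau)$ sum to $\tau$, and their moduli sum to at most $5|\tau|$. If (1.3) is nonsingular at $z$, then*

$$D_m(z,\tau)=e^\tau v(W_m(\tau)z)-v(z)$$

*vanishes to order at least $m+1$ at $\tau=0$.*

*Proof.* We have $c_m+\bar c_m=1$ and $2|c_m|=\sec\frac{\pi}{2m+2}$. Since $\log\sec\phi\le\phi^2$ on $[0,\pi/4]$,

$$\prod_{m\ge1}2|c_m|\le\exp\Big(\frac{\pi^2}4\sum_{j\ge2}j^{-2}\Big)<5.$$

This proves the first sentence.

The function $D_m$ is jointly holomorphic near $(z,0)$, and the claim for $m=1$ follows from (2.5). Suppose that $D_m=\tau^{m+1}g(z,\tau)$ with $g$ holomorphic, and write $c=c_m$. Then

$$\begin{aligned}D_{m+1}(z,\tau)&=D_m(z,c\tau)+e^{c\tau}D_m(W_m(c\tau)z,\bar c\tau)\\&=\tau^{m+1}\big[c^{m+1}g(z,c\tau)+\bar c^{\,m+1}e^{c\tau}g(W_m(c\tau)z,\bar c\tau)\big].\end{aligned}$$

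The number $c^{m+1}$ is purely imaginary, so the bracket vanishes at $\tau=0$. ∎

We say that $\rho\in(0,1/50]$ is *admissible at $(z,t)$* if it has the following property. Every point reached from $z$ by a finite sequence of steps, with complex times of total modulus at most $5\rho$, lies in $\mathcal R(t)$ and satisfies $\gamma\le(10\rho)^{-2}$.

LEMMA 2.4. *Let $z\in\mathcal N(t,\delta)$, let $\rho$ be admissible at $(z,t)$, and let $0<\bar\tau\le\rho$. Suppose that $\delta'=\delta+(\bar\tau/\rho)^{m+1}$ is less than $1/(4K^2)$. Then*

$$W_m(\tau)z\in\mathcal N(t+\tau,\delta')\qquad\text{for all }\tau\in[0,\bar\tau].$$

*Proof.* By admissibility and Lemmas 2.1 and 2.3, the function $E(\tau)=e^tD_m(z,\tau)/(x^0y^0)$ is holomorphic on a neighborhood of the disc $|\tau|\le\rho$.

Let $\tau_1,\tau_2,\dots$ be the times of the steps in $W_m(\tau)$, and let $z_0=z,z_1,\dots$ be the points visited. Telescoping (2.5) gives

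$$\|E(\tau)\|\le\sum_j e^{5\rho}\big(\tfrac98\big)^2|\beta(\tau_j)|\,\gamma(z_{j-1})\le\frac{2}{100\rho^2}\sum_j|\tau_j|^2\le1.$$

Here we used $5\rho\le1/10$ and $|\beta(\tau_j)|\le1.01|\tau_j|^2$.

By Lemma 2.3 and the Schwarz lemma, $\|E(\tau)\|\le(|\tau|/\rho)^{m+1}$. Lemma 2.2, applied to the curve $W_m(\tau)z$, completes the proof. ∎

## 3. Global Convergence.

We first analyze Algorithm CAS under Assumption 1, so that $K=1$. We then give a fixed list of step lengths for use under Assumption 2.

From now on, $(a,b)=(\Delta x/x,\Delta y/y)$ denotes the scaled affine scaling direction. It satisfies $a+b=-\mathbf 1$ and $\gamma=\|ab\|$.

LEMMA 3.1. *Suppose that Assumption 1 holds and $z\in\mathcal N(t,1/100)$.*

*(a) The number $\rho=1/(2000\chi(z))$ is admissible at $(z,t)$. Every point $z'$ reached from $z$ by steps with times of total modulus at most $5\rho$ satisfies $\chi(z')\ge\chi(z)/2$.*

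*(b) $\chi(z)\le2\chi(z(t))$.*

*Proof.* Since $(a-b)^2=\mathbf 1-4ab$, each of $\|a-b\|_\infty$, $\|a\|_\infty$, and $\|b\|_\infty$ is at most $2\chi$.

Let $(a',b')=(a+h,b-h)$ be the scaled direction at any other point, where $\chi$ has the value $\chi'$. Then $a'b'=ab+h(b-a)-h^2$, so $\chi'^2\le(\chi+\|h\|)^2$. By symmetry,

$$|\chi'-\chi|\le\|a'-a\|. \tag{3.1}$$

Consider one step between two points of $\mathcal R(t)$, with length $\alpha$ satisfying $|\alpha|\chi\le1/4$. The vector $(1-\alpha)\Delta z$ satisfies the first equation of (1.3) at the new point. Scaled by that point, it becomes

$$\bar a=a+\frac{\alpha\,ab}{\mathbf 1+\alpha a},\qquad \bar b=b+\frac{\alpha\,ab}{\mathbf 1+\alpha b}.$$

Both corrections have norm at most $2|\alpha|\gamma$. Moreover, $(a'-\bar a,b'-\bar b)$ is a null pair at the new point, with sum $(a-\bar a)+(b-\bar b)$. Lemma 2.1(b) and (3.1) give

$$|\chi'-\chi|\le2|\alpha|\gamma+8\cdot4|\alpha|\gamma\le34|\alpha|\chi^2. \tag{3.2}$$

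Now take a sequence of steps from $z$ with times of total modulus at most $5\rho$. Its step lengths satisfy $\sum_j|\alpha_j|\le6\rho$. Suppose inductively that the points so far lie in $\mathcal R(t)$ and have $\chi\le2\chi(z)$. The next point then satisfies

$$\|\xi\|_\infty\le1.02\exp(24\rho\chi(z))-1<1/16,$$

so it lies in $\mathcal R(t)$. By (3.2), its value of $\chi$ differs from $\chi(z)$ by at most

$$34\cdot6\rho\cdot4\chi(z)^2<\chi(z)/2.$$

This completes the induction. Since $4\chi(z)^2\le(10\rho)^{-2}$, part (a) follows.

For (b), let $(a,b)$ be the scaled direction at $z(t)$ and $(a',b')$ the one at $z$. The residuals agree, so the argument for (3.2) applies with $(\bar a,\bar b)=(a/\hat x,b/\hat y)$. Since $\|\xi\|\le1/50$, both corrections now have norm at most $2\chi(z(t))/49$. Thus $\|a'-a\|\le\frac{34}{49}\chi(z(t))$, and (3.1) gives (b). ∎

We measure the difficulty of an instance by

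$$\ell(T)=\int_0^T\chi(z(t))\,dt\ \ge\ T.$$

On the central path of a linear program, $\ell(T)$ is at most $T$ plus the curvature integral of Sonnevend, Stoer, and Zhao [13].

THEOREM 3.2. *Suppose that Assumption 1 holds, and let $z^0>0$ be arbitrary. Then Algorithm CAS is well defined, and each $z^k$ lies in $\mathcal N(t_k,1/100)$ and so satisfies (2.2) with $t=t_k$. For every $T\ge1$, within $\Phi(\ell(T))$ steps the algorithm either returns a solution of (1.1) or reaches $t_k\ge T$.*

*Proof.* Put $\delta_k=\sum_{j<k}\epsilon_j<1/100$. We show by induction that $z^k\in\mathcal N(t_k,\delta_k)$. This is clear for $k=0$.

If $\gamma_k>\epsilon_k$, apply Lemmas 3.1(a) and 2.4. The increase in $\delta$ is $2^{-m_k(m_k+1)}\le\epsilon_k$.

If $0<\gamma_k\le\epsilon_k$, then $\beta(\tau)\le e^{\tau}-1\le\epsilon_k/(2\gamma_k)$ on $[0,\tau_k]$. By (2.5), the normalized products in Lemma 2.2 change by at most $1.01\beta(\tau)\gamma_k\le\epsilon_k$ in norm, so that lemma applies.

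If $\gamma_k=0$, Lemma 2.2 applies for all $\tau\ge0$. Letting $\tau\to\infty$, we find that $z^k+\Delta z^k$ has nonnegative real part, zero residual, and a zero in each complementary pair. Its real part therefore solves (1.1).

It remains to count steps. In a cycle with $\gamma_k>\epsilon_k$, the point $W_{m_k}(\tau)z^k$ lies in $\mathcal N(t_k+\tau,1/100)$ for $0\le\tau\le\tau_k$. The two parts of Lemma 3.1 then give $\chi(z(t_k+\tau))\ge\chi(z^k)/4$. In any other completed cycle, $\tau_k\ge\log(3/2)$. In both cases,

$$\ell(t_{k+1})-\ell(t_k)\ge2^{-m_k}/8000.$$

Since $m_k$ is nondecreasing, $t_k\le T$ implies $k\le8000\cdot2^{m_k}\ell(T)$.

Now $2^{m_k}=O(\sqrt{k+1})$, so $k=O(\ell(T)^2)$, and therefore $m_k=O(\sqrt{\log2\ell(T)})$. Cycles $0,\dots,k$ thus contain at most

$$(k+1)2^{m_k}\le8001\cdot4^{m_k}\ell(T)\le\Phi(\ell(T))$$

steps. Taking the last $k$ with $t_k\le T$ proves the theorem. ∎

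To bound $\ell(T)$ we use the two monotonicity inequalities of [11, (2.11) and (2.17)]. We integrate the second along the trajectory before estimating it.

LEMMA 3.3. *Suppose that Assumption 1 holds and $z^0\ge z^*$ for some $z^*\in\mathcal S$. Then $\ell(T)\le3\sqrt\omega\,T$ for all $T\ge1$.*

*Proof.* Put $\nu=e^{-t}$ and $\mu=\min_ix^0_iy^0_i$, and define

$$(\bar x,\bar y)=z^0-z^*\ge0,\qquad \psi(t)=\bar x^Ty(t)+\bar y^Tx(t)\ge0.$$

The point $\tilde z=(1-\nu)z^*+\nu z^0$ has the same residual as $z(t)$. By monotonicity,

$$\tilde x^Ty(t)+\tilde y^Tx(t)\le x(t)^Ty(t)+\tilde x^T\tilde y. \tag{3.3}$$

Since $\tilde z=z^*+\nu(\bar x,\bar y)$, the left side is at least $\nu\psi$. Each term on the right is at most $\nu(x^0)^Ty^0$. Hence $\psi\le2\omega\mu$.

Next, $r^0=\bar y-M\bar x$, so (1.3) gives $M(\dot x+\nu\bar x)=\dot y+\nu\bar y$. By monotonicity again,

$$-\nu\mu\sum_iw_ia_ib_i=-\dot x^T\dot y\le\nu\dot\psi+\nu^2\bar x^T\bar y.$$

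Also $a_ib_i\le1/4$, because $a_i$ and $b_i$ are real and sum to $-1$. Using $\bar x^T\bar y\le\omega\mu$, we obtain

$$\gamma(z(t))\le\sum_iw_i|a_ib_i|\le\frac\omega2-\sum_iw_ia_ib_i\le\frac\omega2+\frac{\dot\psi}\mu+\nu\omega.$$

Integration gives $\int_0^T\gamma\,dt\le\omega(T/2+3)$. By the Cauchy–Schwarz inequality,

$$\ell(T)^2\le T\big(T+\omega(T/2+3)\big)\le9\omega T^2.\qquad∎$$

Combining Theorem 3.2 with Lemma 3.3, and enlarging $C_0$, we obtain the main complexity result.

THEOREM 3.4. *Let $M$ be positive semidefinite, let $z^0>0$ satisfy $z^0\ge z^*$ for some $z^*\in\mathcal S$, and let $T\ge1$. Within $\Phi(\sqrt\omega\,T)$ steps, Algorithm CAS either returns a solution of (1.1) or produces an iterate whose real part $(x,y)$ is positive and satisfies*

$$x^Ty\le1.05\,e^{-T}(x^0)^Ty^0,\qquad\|y-Mx-q\|_2\le e^{-T}\|r^0\|_2.$$

For a feasible start, the step lengths can be listed in advance. The next proof uses the full size of $\mathcal R(t)$. In relative coordinates this region contains a Euclidean ball of radius proportional to $1/\min\{\sqrt K,\sqrt n\}$. Perturbing Lemma 2.1(a) in norm would give only a radius proportional to $1/K$.

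THEOREM 3.5. *Let $M\in P_*(\kappa)$, let $z^0>0$ be feasible, and let $T\ge1$. Define*

$$H=\min\{\sqrt K,\sqrt n\},\qquad\Lambda=KH\sqrt\omega,\qquad\rho=\frac1{2500\Lambda},$$

$$m=\Big\lceil\sqrt{\log_2(100K^2T/\rho)}\Big\rceil,\qquad J=\lceil2^mT/\rho\rceil.$$

*Then $J$ applications of $W_m(T/J)$ to $z^0$ are well defined and yield a point that satisfies (2.2) with $t=T$. The number of steps is at most*

$$\Phi\Big(\sqrt\omega\,\min\big\{(1+\kappa)^{3/4},\sqrt{n(1+\kappa)}\big\}\,T\Big).$$

*Proof.* We claim that $\rho$ is admissible at $(z,t)$ whenever $z\in\mathcal N(t,1/(100K^2))$.

Every point reached from $z$ has zero residual, so its scaled direction is a null pair. If the point lies in $\mathcal R(t)$, Lemma 2.1(b) gives

$$\big\||a|\vee|b|\big\|\le8K\sqrt\omega,\qquad\gamma\le64K^2\omega\le(10\rho)^{-2}.$$

Take a sequence of steps from $z$ with times of total modulus at most $5\rho$. Suppose inductively that all its points before the last lie in $\mathcal R(t)$. Let $\xi^0$ be the deviation of $z$ from $z(t)$, and put

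$$\zeta=\xi^0+\sum_j|\alpha_j|\,(|a^j|\vee|b^j|).$$

Then

$$\|\zeta\|\le\frac1{50K}+6\rho\cdot8K\sqrt\omega\le\frac1{25H}.$$

The last point satisfies $\xi_i\le e^{\zeta_i}-1\le2\zeta_i$, so $\|\xi\|_2\le1/(12H)$. If $H=\sqrt n$, then $\|\xi\|_1\le1/12$. If $H=\sqrt K$, then

$$\sum_{i:\ \xi_i>1/(16K)}\xi_i\le16K\|\xi\|_2^2\le\tfrac19.$$

In both cases the last point lies in $\mathcal R(t)$, which proves the claim.

Put $\tau=T/J\le2^{-m}\rho$. Then

$$J(\tau/\rho)^{m+1}=(T/\rho)(\tau/\rho)^m\le(T/\rho)2^{-m^2}\le1/(100K^2).$$

We may therefore apply Lemma 2.4 $J$ times, starting from $z^0\in\mathcal N(0,0)$. The final point lies in $\mathcal N(T,1/(100K^2))$.

The number of steps is $J2^{m-1}\le2500\cdot4^m\Lambda T$. Since $K\le\Lambda$, we have $m=O(\sqrt{\log2\Lambda T})$. Substituting $K=\sqrt{1+4\kappa}$ gives the stated bound. ∎

## 4. Local Convergence.

In this section $M$ is positive semidefinite, $\mathcal S_c\ne\emptyset$, and $z^0>0$ is arbitrary. We show that each cycle of Algorithm CAS eventually consists of a single step of real length. Implied constants may depend on $M$, $q$, and $z^0$.

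Fix $z^*\in\mathcal S_c$. Let $B$ and $N$ be the supports of $x^*$ and $y^*$, which partition the indices.

LEMMA 4.1. *Let $z\in\mathcal N(t,1/100)$ and $\nu=e^{-t}$. Then $x_N$, $y_B$, $\Delta z$, and $\gamma(z)$ are all $O(\nu)$.*

*Proof.* Inequality (3.3) does not require $z^0\ge z^*$, and its right side is $O(\nu)$. We have $\tilde z\ge\nu z^0$, while $\tilde x_B$ and $\tilde y_N$ are bounded away from zero. Hence $z(t)=O(1)$, and $x_N(t)$ and $y_B(t)$ are $O(\nu)$. Since $\|\xi\|_\infty\le1/50$, the same bounds hold for $z$.

The linear system $r=0$, $x_N=0$, $y_B=0$ is consistent, and $z$ violates it by $O(\nu)$. It therefore has a complex solution $\check z$ with $\check z-z=O(\nu)$. Put

$$\bar a=(\check x-x)/x,\qquad\bar b=(\check y-y)/y.$$

Since $\check x\check y=0$ and $|x_iy_i|\ge0.99\,\nu x_i^0y_i^0$,

$$\mathbf 1+\bar a+\bar b=-\bar a\bar b=-\frac{(\check x-x)(\check y-y)}{xy}=O(\nu).$$

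For each $i$, one of $\bar a_i,\bar b_i$ equals $-1$, so the other is $O(\nu)$.

The vector $\check z-z$ satisfies the first equation of (1.3). Thus $(a-\bar a,b-\bar b)$ is a null pair at $z$ with sum $O(\nu)$, and by Lemma 2.1(b) the pair itself is $O(\nu)$. It follows that $ab=O(\nu)$ and $\Delta z=\check z-z+O(\nu)=O(\nu)$. ∎

THEOREM 4.2. *Let $M$ be positive semidefinite, let $\mathcal S_c\ne\emptyset$, and let $z^0>0$. Suppose that Algorithm CAS does not stop, and put $\nu_k=e^{-t_k}$. Then, for all large $k$, cycle $k$ is a single step and*

$$\nu_{k+1}=O\big(\nu_k^2\log^4(1/\nu_k)\big).$$

*Consequently the gap at $\operatorname{Re}z^k$ converges to zero with every Q-order below two. Moreover, $\operatorname{Re}z^k$ converges to a point of $\mathcal S_c$.*

*Proof.* By Lemma 4.1, $\chi(z^k)$ is bounded. Hence $\tau_k=\Omega(2^{-m_k})=\Omega((k+1)^{-1/2})$, and so $t_k=\Omega(\sqrt k)$.

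Since $\gamma_k=O(e^{-t_k})$, we have $\gamma_k\le\epsilon_k$ for all large $k$. For these $k$,

$$\frac{\nu_{k+1}}{\nu_k}=\frac{2\gamma_k}{\epsilon_k+2\gamma_k}=O(k^2\nu_k)=O(t_k^4\nu_k).$$

The assertion about the gap follows from (2.2).

The sequence $\nu_k$ is summable and $\Delta z^k=O(\nu_k)$, so $z^k$ converges. By (2.2), the real part of its limit solves (1.1). Finally, (2.1) and Lemma 4.1 show that $x_B(t)$ and $y_N(t)$ are bounded away from zero. The same is then true of $\operatorname{Re}x^k_B$ and $\operatorname{Re}y^k_N$, so the limit is strictly complementary. ∎

## 5. Real Step Lengths.

A *real run* is any sequence of steps with real lengths $\alpha\ge0$ and positive iterates. We place no restriction on how the lengths are chosen.

The examples below force one coordinate to oscillate, in the spirit of the Klee–Minty constructions of Deza, Nematollahi, and Terlaky [3]. We show that a real run needs $J^2$ steps to pass through $J$ oscillations.

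THEOREM 5.1. *For every integer $p\ge2$ there are two problems, each with a feasible starting point satisfying $x^0y^0=\mathbf 1$, with the following properties.*

*(a) The first has dimension $p$ and a $P_*(\kappa)$-matrix with $\kappa=O(p^24^p)$. Every real run needs at least $4^{p-2}$ steps to reduce its gap by a factor of $4p$.*

*(b) The second is monotone, and its dimension satisfies $4^p\le n=O(p^24^p)$. Every real run needs at least $4^{p-2}=\Omega(n/\log^2n)$ steps to reduce its gap by a factor of $8$.*

*On either problem, $2^{p+O(\sqrt p)}$ complex steps achieve the stated reduction.*

*Proof.* Put $A=p+4$ and $\lambda=2A/(A-4)$, so that $\lambda>2$ and $\lambda^p\le e^42^p$. With $s=x+y$ and $d=x-y$, impose the equations

$$d_1=0,\qquad d_2=A(2s_1-3),\qquad d_{i+1}=\lambda(s_i-A/2)\quad(2\le i<p). \tag{5.1}$$

They have the form $d=Cs+c$ with $C$ strictly lower triangular. They therefore define an LCP with the unit lower triangular matrix $M=(I+C)^{-1}(I-C)$. Setting $s_i=(d_i^2+4)^{1/2}$ successively gives the starting point.

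To bound $\kappa$, take any real $s$, let $d=Cs$, and put $P^2=\sum_i\max\{s_i^2-d_i^2,0\}$ with $P\ge0$. Then $|s_i|\le|d_i|+P$. Hence $|d_2|\le2AP$ and

$$|d_{i+1}|+2P\le\lambda(|d_i|+2P)\qquad(2\le i<p).$$

It follows that $\sum_id_i^2=O(p^24^p)P^2$, which gives (1.2) with $\kappa=O(p^24^p)$.

Now consider a real run that reaches $x_1y_1\le1/4$, and join its iterates by line segments. Along a step, $x_i$ and $y_i$ are multiplied by positive factors whose sum is at most $2$. Thus $x_iy_i\le1$ on the whole polygonal path.

On this path $s_1$ passes from $2$ to a value at most $1$, so $d_2$ passes from $A$ to a value at most $-A$. For $2\le i<p$, equations (5.1) have two consequences:

- if $|d_i|\ge A$, then $s_i\ge A$ and so $d_{i+1}\ge A$;
- if $d_i=0$, then $s_i\le2$ and so $d_{i+1}\le-A$.

Each crossing of $[-A,A]$ by $d_i$ therefore contains two crossings by $d_{i+1}$. Put $J=2^{p-2}$. There are then $J+1$ successive points of the path at which $d_p$ is alternately at least $A$ and at most $-A$. Since $d_p$ is affine on each segment, we may take these points to be iterates, with indices $k_0<\dots<k_J$.

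Let $h_j$ be the value of $\log(A^2/(x_py_p))$ at iterate $k_j$, so that $h_j\ge2$. Let $L_j=k_{j+1}-k_j$.

At iterate $k_j$, the smaller of $x_p,y_p$ is at most $Ae^{-h_j}$. At iterate $k_{j+1}$, that same variable is at least $A$. Let $1+\eta_l$ be the factors by which it changes in the intervening steps. The other variable changes by positive factors at most $1-\eta_l$. Therefore $|\eta_l|<1$, and

$$L_j\ge\sum_l\eta_l\ge\sum_l\log(1+\eta_l)\ge h_j,$$

$$h_{j+1}-h_j\ge-\sum_l\log(1-\eta_l^2)\ge\sum_l\eta_l^2\ge\frac{h_j^2}{L_j}.$$

These inequalities imply

$$\frac1{h_j}-\frac1{h_{j+1}}\ge\frac1{L_j+h_j}\ge\frac1{2L_j}.$$

Summing gives $\sum_j1/L_j\le2/h_0\le1$. By the Cauchy–Schwarz inequality, $\sum_jL_j\ge J^2=4^{p-2}$. The initial gap is $p$, so this proves (a).

For (b), replace coordinate $i$ by a block of $n_i$ coordinates, where

$$n_p=1,\qquad n_i=\lceil\lambda^2n_{i+1}\rceil\quad(2\le i<p),\qquad n_1=4A^2n_2.$$

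Each new coordinate satisfies the corresponding equation of (5.1), with $s_i$ replaced by its average over block $i$. The dimension $n=\sum_in_i$ satisfies $4^p\le n\le2n_1=O(p^24^p)$.

The block sizes ensure that the new matrix $C$ has $\|Cs\|_2\le\|s\|_2$ for all $s$. The new problem is therefore monotone.

Start from the point that repeats the starting point of (a) on each block. By uniqueness of the Newton direction, every run stays constant on blocks and reproduces a run for (a). A gap of at most $n/8$ forces the products in the first block to be at most $1/4$. The lower bound thus carries over.

Finally, apply Theorem 3.5 with $T=\log(8p)$. For both problems $\Lambda T=p^{O(1)}2^p$, so the number of complex steps is $2^{p+O(\sqrt p)}$. ∎
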